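# Risk-Averse PDE-Constrained Optimization Without Uniqueness of the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of conditional value-at-risk minimization under PDE constraints assumes that a control and a realization of the random input determine a single state. We remove this hypothesis for solvable, proper, real-analytic Fredholm equations with finitely many random parameters and a bounded density, provided that the parameters satisfy a transversality condition. The loss is that of the worst, or of the best, solution, and it may jump at bifurcations. We prove that optimal controls exist and that the sample average approximation converges at the rate $Q^{-1/2}$, uniformly on a bounded admissible set. For continuous densities, we show that the Rockafellar–Uryasev objective is directionally differentiable at every admissible control, however degenerate the bifurcations are, and we derive optimality conditions. These contain a multiplier supported on the bifurcation set, which sampled adjoint equations do not detect. If an operator in this class has one solution on some open set of forces and several on another, then for suitable tracking problems the system without this multiplier yields controls that are suboptimal by an arbitrarily large factor. In the absence of ties, we give a bounded unbiased estimator of the correct gradient. The assumptions hold for the steady Navier–Stokes equations at every Reynolds number if the random force, which may be confined to a small subdomain, has sufficiently many modes.

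**Key words.** PDE Optimization, Conditional Value-At-Risk, Bifurcation, Navier–Stokes Equations

**AMS subject classifications.** 49K20, 49J20, 35B32, 35Q30, 90C15

## 1. Introduction.

Many engineered systems fail by passing to an unwanted equilibrium: a structure buckles, a reactor ignites, or a flow separates. The conditional value-at-risk (CVaR) is a natural measure of this danger. However, the equations describing such failures have several solutions, and this places them outside the usual theory of risk-averse optimization with partial differential equation (PDE) constraints.

Kouri and Surowiec [15] developed that theory for CVaR. They proved existence of optimal controls and expressed the gradient as an expectation of adjoint states under a risk-adjusted density. Their Assumptions 2.2 and 2.3 require a unique state that depends differentiably on the control. The restriction is already visible in their Burgers example, where the uniqueness result they quote requires a large viscosity. Later work on existence, optimality conditions and sampling [16, 18, 19] also starts from a loss that is continuous in the control. Full-space methods [3] avoid a solution operator, but their optimality system presupposes a constraint qualification.

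In this work, we determine what replaces the theory of [15] when uniqueness fails. We charge each scenario the loss of its worst solution or, alternatively, that of its best one. We assume that the equation is analytic, Fredholm, proper and solvable, and that no null vector of the adjoint operator is orthogonal to all the random perturbations. We obtain four results.

First, optimal controls exist, and the sample average approximation converges uniformly at the Monte Carlo rate (Theorems 3.3 and 3.4). This holds although the control space is infinite dimensional and the sampled objective may be discontinuous.

Second, for a continuous density, we compute the directional derivative of the objective at every admissible control and derive optimality conditions (Theorems 4.4 and 4.6). This is the main result. When there are no ties (Corollary 4.5), the gradient is

$$
\alpha z+B^*\mathbb E[\vartheta\lambda]+\frac1{1-\beta}B^*\!\int_\Sigma\rho\,(F^--F^+)\,\mu\,\mathrm d\mathcal H^{M-1}.
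$$

The first two terms are those of [15]. In the third, $\Sigma$ is the set of parameters at which some solution is singular, $F^--F^+$ is the jump of the excess loss across $\Sigma$, and $\mu$ is a normalized solution of the *homogeneous* adjoint equation.

Third, the new term cannot be neglected. Since $\Sigma$ has probability zero, sampled adjoint gradients converge to a limit that omits it. Theorem 5.1 shows that any loss of uniqueness on an open set of forces, for an operator that is uniquely solvable on another open set, makes this omission arbitrarily costly for suitable data. Theorem 5.3 gives a bounded unbiased estimator of the full gradient.

Fourth, the assumptions hold for the steady Navier–Stokes equations in two and three dimensions at any viscosity, once the expansion of the random force has enough terms (Theorem 6.1).

Several ingredients have a history. Generic regularity of steady flows is due to Foias and Temam [11] and Saut and Temam [22], building on Smale [23]. Deterministic control of equations with several states is studied in [1] by optimizing over state and control together. Surface terms in derivatives of expectations are classical when the surface is given by a nondegenerate inequality [26]. They also arise at silhouettes in differentiable rendering [17], and recovering them by conditioning goes back to [12]. In our setting the surface is implicit, the integrand has unbounded derivatives near it, and several bifurcations or a continuum of states may occur over the same point. Since an optimal control need not be generic, these cases must all be treated. We do so with tools from tame geometry [6, 7, 28].

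Related questions have been studied for pessimistic stochastic bilevel programs [5] and for deterministic definable programs [4]. Jiang et al. [13] handle bifurcations in finite-dimensional bilevel problems by Gaussian smoothing of the decision variable, which changes the objective. Sampling rates without smoothness are the subject of [20]. We are not aware of an earlier optimality system for risk-averse PDE-constrained problems that remains valid across bifurcations.

Section 2 states the problem. Section 3 treats existence and sampling, and Section 4 treats sensitivity and optimality. Section 5 concerns adjoint-based gradients, and Section 6 the Navier–Stokes equations.

## 2. Problem Formulation.

Let $\mathcal V$ and $\mathcal Z$ be separable real Hilbert spaces, let $B:\mathcal Z\to\mathcal V^*$ be linear and compact, and let $\mathcal Z_{\rm ad}\subset\mathcal Z$ be nonempty, closed, bounded and convex. The random vector $\xi\in\mathbb R^M$ has a bounded density $\rho$ that vanishes outside a compact box $\Xi=\prod_{k=1}^M\Xi_k$. The state equation is

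$$
A(u,\xi)=Bz,\tag{2.1}
$$

and $S(z,\xi)\subset\mathcal V$ denotes its set of solutions. A solution is *singular* if $A_u(u,\xi)$ is not invertible. The loss of a state is $j(u)$, for instance $\frac12\|u-\bar u\|^2_{L^2(\Omega_o)}$.

**Assumption 2.1.**

1. *The maps $A:\mathcal V\times\mathbb R^M\to\mathcal V^*$ and $j:\mathcal V\to[0,\infty)$ are real analytic, and $A_u$ is everywhere Fredholm of index zero.*
2. *The equation $A(u,\xi)=f$ has a solution for every $\xi\in\mathbb R^M$ and $f\in\mathcal V^*$. If $\xi_i$ and $A(u_i,\xi_i)$ converge, then $u_i$ has a convergent subsequence.*
3. *If $z\in\mathcal Z_{\rm ad}$, $\xi\in\Xi$ and $u\in S(z,\xi)$, then*
$$
A_u(u,\xi)^*\lambda=0\ \text{ and }\ A_\xi(u,\xi)^*\lambda=0\quad\Longrightarrow\quad\lambda=0 .
$$

Assumption 2.1 is in force in Sections 3, 4 and 5.2. Its third part, transversality, says that $DA=(A_u,A_\xi)$ is onto. This is automatic at nonsingular solutions.

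The sets $S(z,\xi)$ are nonempty and compact. We let $\operatorname{ext}$ stand for either $\max$ or $\min$, with the same choice throughout, and define

$$
T(z,\xi)=\operatorname*{ext}_{u\in S(z,\xi)}j(u).
$$

This function is semicontinuous in $\xi$, and $0\le T\le T_{\max}<\infty$ on $\mathcal Z_{\rm ad}\times\Xi$. For $0<\beta<1$ and $\alpha>0$, we study

$$
\underset{z\in\mathcal Z_{\rm ad}}{\text{minimize}}\quad\widehat J(z)=\mathrm{CVaR}_\beta[T(z,\cdot)]+\frac\alpha2\|z\|^2 .\tag{2.2}
$$

By [21], $\widehat J(z)=\min_tJ(t,z)$, with a minimizer $t\in[0,T_{\max}]$, where

$$
J(t,z)=t+\frac1{1-\beta}\mathbb E\big[(T(z,\cdot)-t)^+\big]+\frac\alpha2\|z\|^2 .
$$

The choice $\max$ protects against every equilibrium. By measurable selection and monotonicity of CVaR, the choice $\min$ is the full-space problem in which $z$ and a measurable state $u(\cdot)$ are optimized together. Unconstrained controls are covered by taking for $\mathcal Z_{\rm ad}$ a ball of radius larger than $(2\widehat J(0)/\alpha)^{1/2}$.

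## 3. Existence and Sample-Based Approximation.

### 3.1. Reduction to Finite Dimensions.

The state is not a function of $\xi$, but the pairs $(u,\xi)$ solving (2.1) form a manifold that moves analytically with the control.

**Lemma 3.1.** *Let $z_0\in\mathcal Z_{\rm ad}$. There are $r_0>0$, a compact box $\Xi'$ containing $\Xi$ in its interior, and finitely many maps $(U_a,G_a)(p,f)\in\mathcal V\times\mathbb R^M$, defined for $p\in(-3,3)^M$ and $\|f-Bz_0\|<3r_0$, with the following properties.*

1. *The maps $U_a$, $G_a$ and $g_a=j\circ U_a$ have bounded holomorphic extensions to the corresponding product of a complex polydisc and a complex ball.*
2. *We have $A(U_a,G_a)=f$, and $D_p(U_a,G_a)$ is an isomorphism from $\mathbb R^M$ onto $\ker DA$.*
3. *If $\|f-Bz_0\|\le r_0$, $\xi\in\Xi'$ and $A(u,\xi)=f$, then $(u,\xi)=(U_a,G_a)(p,f)$ for some $a$ and some $p\in(-1,1)^M$.*

*Proof.* The set of $x_0=(u,\xi)$ with $\xi\in\Xi$ and $A(x_0)=Bz_0$ is compact. At each of its points $DA$ is onto and has index $M$, so its kernel has dimension $M$. Let $\Pi$ be the orthogonal projection onto this kernel. Then $x\mapsto(\Pi(x-x_0),A(x))$ has an analytic local inverse, which satisfies the first two properties after rescaling $p$.

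The parts of these charts with $p\in(-1,1)^M$ have open images, and finitely many of them cover the compact set. By Assumption 2.1(2), they cover all solutions for $(f,\xi)$ near $\{Bz_0\}\times\Xi$. ∎

We drop the index $a$ by letting $p$ range over the disjoint union $\mathcal P$ of the cubes $[-1,1]^M$, or over the union $\mathcal P_2$ of the cubes $[-2,2]^M$. Cauchy's estimates bound the derivatives of $U$, $G$ and $g$ for $p\in\mathcal P_2$ and $\|f-Bz_0\|\le r_0$. We write $G_z=G(\cdot,Bz)$ and $g_z=g(\cdot,Bz)$. On the set $\mathcal O=\{z:\|B(z-z_0)\|<r_0\}$ we then have

$$
T(z,\xi)=\operatorname{ext}\{g_z(p):p\in\mathcal P,\ G_z(p)=\xi\},\qquad\xi\in\Xi',\tag{3.1}
$$

and the same holds with $\mathcal P_2$ in place of $\mathcal P$.

By the second property, a solution is singular exactly when $\det DG_z(p)=0$. Moreover, $D_f(U,G)$ is a bounded right inverse of $DA$. Hence, at all these solutions,

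$$
\|\lambda\|\le C\big(\|A_u^*\lambda\|+|A_\xi^*\lambda|\big)\qquad\forall\lambda\in\mathcal V.\tag{3.2}
$$

For $z,z'\in\mathcal O$, set

$$
\mathsf d(z,z')=\sup_{\mathcal P_2}\big(|G_z-G_{z'}|+|g_z-g_{z'}|\big)\le C\|B(z-z')\|.
$$

The next lemma confines the instability of $T$ to a small set of scenarios.

**Lemma 3.2.** *There are $C,\kappa_0>0$ with the following property. For every $z\in\mathcal O$ and $0<\kappa\le\kappa_0$, there is a closed set $X$ of volume at most $C\kappa$ such that*

$$
|T(z',\xi)-T(z,\xi)|\le C\kappa^2\qquad\text{whenever }\ \xi\in\Xi\setminus X,\quad z'\in\mathcal O,\quad\mathsf d(z,z')\le\kappa^3 .
$$

*Proof.* Let $X$ be the closed $\kappa^2$-neighborhood of $G_z(\{p\in\mathcal P:|\det DG_z(p)|\le\kappa\})$. Divide $\mathcal P$ into $O(\kappa^{-M})$ cubes of side at most $\kappa$. Suppose that one of them contains a point with $|\det DG_z|\le\kappa$, and let $\sigma_i$ be the singular values there. By Taylor's theorem, the $\kappa^2$-neighborhood of the image of this cube lies in a rectangular box with sides $C\kappa(\sigma_i+\kappa)$. The volume of that box is at most $C\kappa^{M+1}$. Summing gives $|X|\le C\kappa$.

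Now let $\xi\in\Xi\setminus X$ and $\{z_1,z_2\}=\{z,z'\}$, and let $p\in\mathcal P$ satisfy $G_{z_1}(p)=\xi$. Then $|G_z(p)-\xi|\le\kappa^3$. Thus $D=DG_z(p)$ has $|\det D|>\kappa$, and $\|D^{-1}\|\le C_0/\kappa$. For $|q|\le3C_0\kappa^2$ and small $\kappa_0$,

$$
|G_{z_2}(p+q)-\xi-Dq|\le2\kappa^3+C\kappa^4\le3\kappa^3 .
$$

Therefore $q\mapsto q-D^{-1}(G_{z_2}(p+q)-\xi)$ maps this ball into itself. At a Brouwer fixed point, $G_{z_2}(p+q)=\xi$ and $|g_{z_2}(p+q)-g_{z_1}(p)|\le C\kappa^2$. The sets $j(S(z,\xi))$ and $j(S(z',\xi))$ are thus within Hausdorff distance $C\kappa^2$. ∎

### 3.2. Existence.

**Theorem 3.3.** *Under Assumption 2.1, problem (2.2) has a solution.*

*Proof.* Take a minimizing sequence with $z_i\rightharpoonup z\in\mathcal Z_{\rm ad}$, and apply Lemma 3.1 at $z$. Since $B$ is compact, $\mathsf d(z_i,z)\to0$. Lemma 3.2 and the boundedness of $T$ and $\rho$ give $T(z_i,\cdot)\to T(z,\cdot)$ in $L^1_\rho$. CVaR is continuous on $L^1_\rho$ and the norm is weakly lower semicontinuous, so $z$ is optimal. ∎

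For $\operatorname{ext}=\max$, the theorem fails without transversality; see Remark 5.2.

### 3.3. Sample Average Approximation.

Let $J_Q$ and $\widehat J_Q$ be obtained by replacing the expectation by the mean over $Q$ independent samples of $\xi$. We write $\mathbb E^*$ for outer expectation.

**Theorem 3.4.** *Under Assumption 2.1, there is a constant $C$, independent of $Q$, $\alpha$ and $\beta$, such that*

$$
\mathbb E^*\sup_{z\in\mathcal Z_{\rm ad}}|\widehat J_Q(z)-\widehat J(z)|\le\frac{C}{(1-\beta)\sqrt Q}.
$$

*Proof.* Finitely many sets $\mathcal O$ cover $\mathcal Z_{\rm ad}$, because $B\mathcal Z_{\rm ad}$ is compact. It suffices to bound the empirical process over the class

$$
\mathcal F=\{(T(z,\cdot)-t)^+:z\in\mathcal O\cap\mathcal Z_{\rm ad},\ 0\le t\le T_{\max}\}.
$$

The maps $(G_z,g_z)$ are uniformly bounded and holomorphic on polydiscs of radius $3$. Truncate their Taylor series at degree $O(\log(1/\kappa))$ and round the coefficients, as in [14]. This shows that $\mathcal O\cap\mathcal Z_{\rm ad}$ has a $\kappa^3$-net for $\mathsf d$ with at most $\exp(C\log^{M+1}(1/\kappa))$ points $z_i$.

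Let $X_i$ be the sets from Lemma 3.2, and let $t_l$ run through a $\kappa^2$-grid in $[0,T_{\max}]$. Each member of $\mathcal F$ lies on $\Xi$ between the two functions

$$
(T(z_i,\cdot)-t_l)^+\pm\big(C\kappa^2+T_{\max}\mathbf 1_{X_i}\big)
$$

for some $i$ and $l$. These brackets have $L^2_\rho$-width at most $C\sqrt\kappa$. Hence the bracketing numbers satisfy $\log N_{[\,]}(\eta)\le C\log^{M+1}(1/\eta)$ for small $\eta$, and $\sqrt{\log N_{[\,]}}$ is integrable at zero. For a bounded class with this property, the maximal inequality [27, Cor. 19.35] bounds the expected supremum of the sampling error by $CQ^{-1/2}$. Minimizing over $t$ proves the claim. ∎

In particular, an $\eta$-minimizer of $\widehat J_Q$ has expected excess cost at most $\eta+O(Q^{-1/2})$.

## 4. Sensitivity and Optimality Conditions.

In this section, we fix $t\in\mathbb R$ and $z\in\mathcal Z_{\rm ad}$, apply Lemma 3.1 at $z$, and abbreviate

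$$
G=G_z,\qquad\varphi(u)=(j(u)-t)^+,\qquad F(\xi)=(T(z,\xi)-t)^+ .
$$

### 4.1. The Bifurcation Set.

We call a set or function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. This structure is generated by polynomials and by restrictions of analytic functions to compact boxes, and it is closed under Boolean operations and projections. We use the following facts [6, 7].

- **(D1)** A definable set is a finite disjoint union of analytic manifolds. The boundary of a definable subset of $\mathbb R^m$ has dimension less than $m$. A bounded definable set of dimension less than $m$ has finite $\mathcal H^{m-1}$-measure and is an analytic hypersurface near $\mathcal H^{m-1}$-almost all of its points. Definable functions are differentiable almost everywhere.
- **(D2)** In a definable family of sets, the number of connected components is bounded. In a definable family of functions of one variable, so is the number of intervals of monotonicity.

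Let $\operatorname{osc}(\chi;D)=\sup_D\chi-\inf_D\chi$, and let $\mathbb B_\delta$ be the closed ball of radius $\delta$ about the origin. The following lemma uses Vitushkin's counting argument; see [28].

**Lemma 4.1.** *Let $\chi$ range over a definable family of bounded functions on $\mathbb R^m$. There is a constant $C$ such that, for every ball $D$ of radius $r\ge\delta>0$,*

$$
\int_D\operatorname{osc}(\chi;\xi+\mathbb B_\delta)\,\mathrm d\xi\le C\delta r^{m-1}\operatorname{osc}(\chi;D+\mathbb B_\delta).
$$

*For $m=1$ the restriction $r\ge\delta$ is not needed.*

*Proof.* If a level $l$ lies strictly between the infimum and the supremum of $\chi$ on $\xi+\mathbb B_\delta$, then this ball meets $Y=\partial\{\chi>l\}$. After integration over $l$, it suffices to show that the $\delta$-neighborhood of $Y$ has volume at most $C\delta r^{m-1}$ in $D$. For $m=1$ this is (D2).

In general, choose a grid of mesh $\delta$ with no vertex in the null set $Y$. In each closed grid cube meeting $Y\cap(D+\mathbb B_\delta)$, select a face of least dimension $i$ that meets $Y$. Then $i\ge1$, and $Y$ misses the relative boundary of the face. The face therefore contains a whole component of the intersection of $Y$ with its affine span. There are $O((r/\delta)^{m-i})$ such spans, and by (D2) each contributes boundedly many components. Hence there are $O((r/\delta)^{m-1})$ cubes. ∎

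The *bifurcation set* is

$$
\Sigma=\{\xi\in\Xi':S(z,\xi)\text{ contains a singular solution}\}.
$$

It is the set of critical values of $G|_{\mathcal P}$ in $\Xi'$. It is therefore compact and definable, and by Sard's theorem its dimension is less than $M$.

For $\xi\in\Xi\setminus\Sigma$ there are finitely many solutions, and each has an adjoint state $\lambda_u$ defined by

$$
A_u(u,\xi)^*\lambda_u=j'(u).\tag{4.1}
$$

We call $u$ *extremal* if $j(u)=T(z,\xi)$, and we set $\Lambda(\xi)=\operatorname{conv}\{\lambda_u:u\text{ extremal}\}$.

**Lemma 4.2.**

1. *For almost every $\xi\in\Xi$ and every extremal $u$, we have $A_\xi^*\lambda_u=-\nabla_\xi T$ and $\|\lambda_u\|\le C(1+|\nabla_\xi T|)$. The integrals of $|\partial_{\xi_k}T|$ over segments in $\Xi$ parallel to the $k$th axis are uniformly bounded. In particular, $\max_{\lambda\in\Lambda(\xi)}\|\lambda\|$ is integrable.*
2. *Near $\mathcal H^{M-1}$-almost every $\xi\in\Sigma\cap\Xi$, the set $\Sigma$ is a hypersurface with a unit normal $n(\xi)$, and for every singular $u\in S(z,\xi)$ the kernel of $A_u^*$ is spanned by a unique $\mu_u$ satisfying*
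$$
A_u(u,\xi)^*\mu_u=0,\qquad A_\xi(u,\xi)^*\mu_u=n(\xi).\tag{4.2}
$$
*Moreover, $\|\mu_u\|\le C$.*

*Proof.* By (3.1), $T(z,\cdot)$ is definable. The loss along the branch through an extremal $u$ touches $T$ from one side, and its gradient is $-A_\xi^*\lambda_u$. The two gradients agree wherever $T$ is differentiable. The rest of the first part follows from (3.2), (D2) and the boundedness of $T$.

For the second part, let $\Sigma^\circ$ be the relatively open part of $\Sigma\cap\operatorname{int}\Xi'$ where $\Sigma$ is an analytic hypersurface. Partition the critical set of $G|_{\mathcal P}$ into finitely many analytic manifolds. The preimage of $\Sigma^\circ$ is open in each of them. By Sard's theorem, almost every $\xi\in\Sigma^\circ$ is a regular value of all the resulting maps into $\Sigma^\circ$. For such $\xi$, the range of $DG(p)$ contains the tangent space of $\Sigma$ at every critical point $p$ over $\xi$.

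If $A_u^*\mu=0$, differentiating $A(U,G)=Bz$ in $p$ shows that $A_\xi^*\mu$ is orthogonal to this range. It is thus a multiple of $n$. By transversality, $A_\xi^*$ is injective on the nonzero space $\ker A_u^*$. This proves (4.2), and (3.2) gives the bound. ∎

Since $D_f(U,G)$ is a right inverse of $DA$, we have $\mu_u=D_fG^*n$ in the charts. In particular, for fixed $f\in\mathcal V^*$ the numbers $\langle f,\mu_u\rangle$ depend definably on $(p,n)$. The same holds for $\langle f,\lambda_u\rangle$ as a function of $p$. This gives the measurability of the integrands below.

By Fubini's theorem, there is a unit vector $e$ with $n\cdot e\ne0$ almost everywhere on $\Sigma$. We fix it, orient $n$ so that $n\cdot e>0$, and put $\hat e=e/(n\cdot e)$. We call $\xi\in\Sigma\cap\Xi$ *ordinary* if Lemma 4.2(2) applies and $n\cdot e>0$.

Let $\xi$ be ordinary, let $K=S(z,\xi)$, and let $h\in\mathcal Z$. By (4.2), $(A_u,A_\xi\hat e)$ is onto at every $u\in K$. For small $s$, the solutions $(u',x)$ near $(u,0)$ of

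$$
A(u',\xi+x\hat e)=B(z+sh)
$$

therefore form a curve $\sigma\mapsto(u(\sigma,s),x(\sigma,s))$. It is analytic in $(\sigma,s)$ and passes through $(u,0)$ at $\sigma=s=0$. We record the side on which the branch exists by the cone

$$
\Gamma(u)=\begin{cases}\mathbb R&\text{if }x(\cdot,0)\text{ changes sign at }0,\\ [0,\infty)&\text{if }x(\cdot,0)\text{ has a strict local minimum at }0,\\ (-\infty,0]&\text{if }x(\cdot,0)\text{ has a strict local maximum at }0,\\ \{0\}&\text{if }x(\cdot,0)\equiv0 .\end{cases}
$$

By analyticity these cases are exhaustive. Nonsingular solutions belong to the first case, and the last case describes a continuum of singular solutions. Solutions with $\Gamma(u)\neq\{0\}$ are isolated in $K$, and those with $\Gamma(u)=\{0\}$ form a relatively open set. By compactness, there are finitely many of the former.

For singular $u$, differentiating in $s$ and pairing with $\mu_u$ gives the velocity

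$$
\partial_sx(0,0)=v(u):=\langle Bh,\mu_u\rangle .
$$

Let $v_{\min}$ and $v_{\max}$ be its extreme values over the singular solutions, and put $v(u)=0$ for nonsingular $u$. Define

$$
K_h(w)=\{u\in K:w-v(u)\in\Gamma(u)\},\qquad K^\pm=K_h(\pm\infty)=\{u\in K:\pm1\in\Gamma(u)\}.
$$

Note that

$$
K_h(w)=K^+\ \text{ for }w>v_{\max},\qquad K_h(w)=K^-\ \text{ for }w<v_{\min}.\tag{4.3}
$$

**Lemma 4.3.** *Let $\xi$ be ordinary. There is a null set $W\subset[v_{\min},v_{\max}]$ such that, if $s_i\downarrow0$, $x_i\to0$ and $x_i/s_i\to w\in[-\infty,\infty]\setminus W$, then*

$$
S(z+s_ih,\xi+x_i\hat e)\to K_h(w)\quad\text{in the Hausdorff distance}.
$$

*Proof.* Let $W$ consist of the values $v(u)$ for which $\Gamma(u)$ is a half-line, together with the critical values of $v$ along the curves on which $\Gamma=\{0\}$. It is null by Sard's theorem.

Any sequence of solutions $u_i$ has a subsequence converging to some $u\in K$. Along it, $u_i=u(\sigma_i,s_i)$ with $\sigma_i\to0$. If $u$ is singular, then

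$$
x_i=x(\sigma_i,0)+s_i\big(v(u)+o(1)\big),\qquad x(\sigma_i,0)\in\Gamma(u).
$$

Dividing by $s_i$ shows that $u\in K_h(w)$. For nonsingular $u$ this membership is trivial.

Conversely, let $u\in K_h(w)$ and fix a small $\eta>0$. It suffices to show that $x(\cdot,s_i)-x_i$ changes sign on $[-\eta,\eta]$ for large $i$.

- If $\Gamma(u)=\mathbb R$, compare the points $\pm\eta$.
- If $\Gamma(u)=[0,\infty)$, then $w>v(u)$, and so $x(0,s_i)<x_i<x(\eta,s_i)$. The other half-line is symmetric.
- If $\Gamma(u)=\{0\}$, then $w=v(u)$ is a regular value of $v$ along the curve. The limits $v(u(\pm\eta,0))$ of $x(\pm\eta,s_i)/s_i$ therefore lie on opposite sides of $w$. ∎

Taking $h=0$ shows that $F^\pm(\xi):=\operatorname{ext}_{K^\pm}\varphi$ are the limits of $F(\xi+xe)$ as $x\to0^\pm$. We define

$$
\Phi_h(w)=\operatorname*{ext}_{K_h(w)}\varphi,\qquad b(\xi;h)=\int_{\mathbb R}\big(\Phi_h(w)-\Phi_0(w)\big)\,\mathrm dw .
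$$

By (4.3) and the bound on $\mu_u$, we have $|b(\xi;h)|\le C\|Bh\|$.

### 4.2. The Directional Derivative.

For $\xi\in\Xi\setminus\Sigma$, the directional derivative of $T$ with respect to the control is

$$
T'=\operatorname{ext}\{\langle Bh,\lambda\rangle:\lambda\in\Lambda(\xi)\}.
$$

Let $F'(\xi;\tau,h)$ be the resulting derivative of $(T-t)^+$ in the direction $(\tau,h)$. It equals $T'-\tau$ if $T>t$, $(T'-\tau)^+$ if $T=t$, and $0$ if $T<t$.

**Theorem 4.4.** *Let Assumption 2.1 hold and let $\rho$ be continuous on $\mathbb R^M$. Then $J$ has a one-sided derivative at every $(t,z)\in\mathbb R\times\mathcal Z_{\rm ad}$ in every direction $(\tau,h)\in\mathbb R\times\mathcal Z$, given by*

$$
J'(t,z;\tau,h)=\tau+\alpha\langle z,h\rangle+\frac1{1-\beta}\Big(\mathbb E[F'(\cdot;\tau,h)]+\int_\Sigma\rho(\xi)\,b(\xi;h)\,\mathrm d\mathcal H^{M-1}(\xi)\Big).
$$

*Proof.* For small $s\ge0$, set $F_s=(T(z+sh,\cdot)-t-s\tau)^+$ on $\Xi'$ and $F_s=0$ elsewhere. By (3.1), this is a definable family. Write $G_s=G_{z+sh}$ and $q_s=(F_s-F_0)/s$. We must find the limit of $\int\rho q_s$.

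On a compact subset of $\Xi\setminus\Sigma$, the implicit function theorem and Assumption 2.1(2) show that $q_s$ is uniformly bounded for small $s$ and converges pointwise to $F'$. The rest of the proof concerns the neighborhood of $\Sigma$.

*Step 1: A bound on balls.* Let $\{s_1,s_2\}=\{0,s\}$ and $\xi\in\Xi$, and let $p\in\mathcal P$ attain $F_{s_1}(\xi)$. The same $p$ describes a solution for $s_2$ at the parameter $G_{s_2}(p)$. Both the parameter and the excess loss change by at most $Ls$, for a constant $L$. Using both orders of $s_1$ and $s_2$, we obtain, for either meaning of $\operatorname{ext}$,

$$
|F_s(\xi)-F_0(\xi)|\le Ls+\operatorname{osc}(F_0;\xi+\mathbb B_{Ls})+\operatorname{osc}(F_s;\xi+\mathbb B_{Ls}).\tag{4.4}
$$

By Lemma 4.1, every ball $D$ of radius $r\in[Ls,1]$ satisfies

$$
\int_{D\cap\Xi}|q_s|\le Cr^{M-1}.\tag{4.5}
$$

*Step 2: A bound on lines.* Let $\pi$ be the orthogonal projection onto $e^\perp$, and let $\ell_y=\pi^{-1}(y)$. The set $Y_0$ of critical values of $\pi G|_{\mathcal P}$ is compact and null in $e^\perp$. It is empty if $M=1$.

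Let $Y\subset e^\perp$ be compact and disjoint from $Y_0$. Near the preimage of $Y$, the derivative $D(\pi G)$ has a uniformly bounded right inverse. For small $s$, the implicit function theorem therefore moves any $p\in\mathcal P$ with $\pi G_{s_1}(p)=y\in Y$ by $O(s)$ to a point $p'\in\mathcal P_2$ with $\pi G_{s_2}(p')=y$.

Thus, when $\pi\xi\in Y$, inequality (4.4) holds with a constant $L_Y$ and with the balls replaced by segments of $\ell_y$. Lemma 4.1 with $m=1$ gives, for $y\in Y$ and every segment $I\subset\ell_y\cap\Xi$,

$$
\int_I|q_s|\le C_Y\big(|I|+\operatorname{osc}(F_0;I^s)+\operatorname{osc}(F_s;I^s)\big),\tag{4.6}
$$

where $I^s$ is $I$ extended by $L_Ys$ at both ends.

*Step 3: The limit on almost every line.* By the area formula, almost every $y$ lies outside $Y_0$ and is such that $\ell_y$ meets $\Sigma\cap\Xi$ in finitely many points, all ordinary. We claim that for such $y$,

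$$
H_s(y):=\int_{\ell_y}\rho q_s\ \longrightarrow\ \int_{\ell_y}\rho F'+\sum_{\xi\in\ell_y\cap\Sigma\cap\Xi}\frac{\rho(\xi)\,b(\xi;h)}{n(\xi)\cdot e}.\tag{4.7}
$$

Fix one of these points $\xi$ and parametrize the line by $\xi+x\hat e$, so that arc length is $\mathrm dx/(n\cdot e)$. Take $Y=\{y\}$, a number $R>L_Y+\max(|v_{\min}|,|v_{\max}|)$, and a small $\eta>0$. On $|x|\le Rs$, the substitution $x=sw$, Lemma 4.3 and dominated convergence give

$$
\int_{|x|\le Rs}\rho q_s\,\mathrm dx=\int_{-R}^R\big(\rho\,(F_s-F_0)\big)(\xi+sw\hat e)\,\mathrm dw\ \longrightarrow\ \rho(\xi)\,b(\xi;h).
$$

Next, Lemma 4.3 and (4.3) imply, by passing to subsequences, that

$$
\sup\big\{|F_{s'}(\xi\pm x\hat e)-F^\pm(\xi)|:\ 0<s\le\eta,\ s'\in\{0,s\},\ (R-L_Y)s\le x\le2\eta\big\}\to0
$$

as $\eta\to0$. By (4.6), the integral of $\rho|q_s|$ over $Rs<|x|<\eta$ therefore tends to zero when first $s\to0$ and then $\eta\to0$. By Fatou's lemma, the integral of $\rho|F'|$ over $|x|<\eta$ also tends to zero with $\eta$. On the remainder of $\ell_y\cap\Xi$, the quotients $q_s$ converge boundedly to $F'$. This proves (4.7).

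*Step 4: Uniform integrability.* The compact set $\Sigma_0=\Sigma\cap\Xi\cap\pi^{-1}(Y_0)$ is $\mathcal H^{M-1}$-null. This follows from the area formula, since $Y_0$ is null and $n\cdot e>0$ almost everywhere. Given $\eta>0$, cover $\Sigma_0$ by finitely many open balls with radii $r_i\le1$ and $\sum r_i^{M-1}\le\eta$, and let $O$ be their union. By (4.5), $\int_{O\cap\Xi}|q_s|\le C\eta$ for small $s$.

The projection of $(\Sigma\cap\Xi)\setminus O$ has distance at least $2c$ from $Y_0$, for some $c>0$. Hence

$$
\{\xi\in\Xi\setminus O:\operatorname{dist}(\pi\xi,Y_0)\le c\}
$$

is compact and disjoint from $\Sigma$, and $q_s$ is uniformly bounded on it. On lines with $\operatorname{dist}(y,Y_0)\ge c$ we use (4.6). For small $s$ and all $y$, we obtain

$$
|H_s(y)|\le C_\eta+\|\rho\|_\infty\int_{\ell_y\cap O\cap\Xi}|q_s| .
$$

The last term has integral at most $C\eta$ with respect to $y$. Thus $H_{s_i}$ is uniformly integrable on $\pi\Xi$ for every sequence $s_i\downarrow0$, and Vitali's theorem allows us to integrate (4.7). The first term gives $\mathbb E[F']$, by Lemma 4.2(1) and Fubini's theorem. The second gives $\int_\Sigma\rho b\,\mathrm d\mathcal H^{M-1}$, by the area formula. ∎

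Continuity of $\rho$ was used only at $\mathcal H^{M-1}$-almost every point of $\Sigma$. The theorem and its consequences therefore also cover the uniform density whenever $\mathcal H^{M-1}(\Sigma\cap\partial\Xi)=0$.

### 4.3. Optimality Conditions.

The function $b(\xi;\cdot)$ need not be convex, but it has a simple convex majorant. At an ordinary point, define

$$
\mathcal N(\xi)=\overline{\operatorname{conv}}\{\mu_u:u\in S(z,\xi)\text{ singular}\},\qquad\bar F(\xi)=\max_{S(z,\xi)}\varphi,\qquad\Delta^\pm=\bar F-F^\pm\ge0 .
$$

By (4.3), for almost every $w$,

$$
\Phi_h(w)\le\bar F-\Delta^+\mathbf 1_{\{w>v_{\max}\}}-\Delta^-\mathbf 1_{\{w<v_{\min}\}},
$$

with equality outside $[v_{\min},v_{\max}]$. In particular, equality holds almost everywhere for $h=0$. Subtracting and integrating gives

$$
b(\xi;h)\le\Delta^+\max_{\mu\in\mathcal N(\xi)}\langle Bh,\mu\rangle+\Delta^-\max_{\mu\in\mathcal N(\xi)}\langle Bh,-\mu\rangle ,\tag{4.8}
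$$

with equality if $\mathcal N(\xi)$ is a single point. Since $\Delta^+-\Delta^-=F^--F^+$, Theorem 4.4 has the following consequence.

**Corollary 4.5.** *In the setting of Theorem 4.4, suppose that there are no ties at $(t,z)$ in the following sense. Almost surely, $T\ne t$ and $\Lambda(\xi)=\{\lambda(\xi)\}$ is a single point; and $\mathcal N(\xi)=\{\mu(\xi)\}$ is a single point $\rho\mathcal H^{M-1}$-almost everywhere on $\Sigma$. Put $\vartheta=(1-\beta)^{-1}\mathbf 1_{\{T>t\}}$. Then $J$ is Gâteaux differentiable at $(t,z)$, with $\partial_tJ=1-\mathbb E[\vartheta]$ and*

$$
\nabla_zJ=\alpha z+B^*\big(\mathbb E[\vartheta\lambda]+\lambda_\Sigma\big),\qquad\lambda_\Sigma=\frac1{1-\beta}\int_\Sigma\rho\,(F^--F^+)\,\mu\,\mathrm d\mathcal H^{M-1}.
$$

The next theorem makes no assumption about ties.

**Theorem 4.6.** *Let Assumption 2.1 hold and let $\rho$ be continuous on $\mathbb R^M$. Let $z$ be a local minimizer of (2.2), and let $t$ minimize $J(\cdot,z)$. Then there are a measurable function $\vartheta$ and measurable selections $\lambda(\xi)\in\Lambda(\xi)$ and $\mu^\pm(\xi)\in\mathcal N(\xi)$ such that, almost surely,*

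$$
0\le\vartheta\le\frac1{1-\beta},\qquad\vartheta=0\ \text{ on }\{T<t\},\qquad\vartheta=\frac1{1-\beta}\ \text{ on }\{T>t\},
$$

*$\mathbb E[\vartheta]=1$, and*

$$
\big\langle\alpha z+B^*(\mathbb E[\vartheta\lambda]+\lambda_\Sigma),\,z'-z\big\rangle\ge0\qquad\forall z'\in\mathcal Z_{\rm ad},\tag{4.9}
$$

*where*

$$
\lambda_\Sigma=\frac1{1-\beta}\int_\Sigma\rho\,\big(\Delta^+\mu^+-\Delta^-\mu^-\big)\,\mathrm d\mathcal H^{M-1}.
$$

*Proof.* Let $\Theta(\xi)$ be $(1-\beta)^{-1}$ times the subdifferential of $(\cdot)^+$ at $T(z,\xi)-t$. On $\mathbb R\times\mathcal V^*$, define

$$
P(\tau,f)=\tau+\mathbb E\Big[\max_{\theta\in\Theta,\ \lambda\in\Lambda}\theta\big(\langle f,\lambda\rangle-\tau\big)\Big]+\frac1{1-\beta}\sum_\pm\int_\Sigma\rho\,\Delta^\pm\max_{\mu\in\mathcal N}\langle f,\pm\mu\rangle\,\mathrm d\mathcal H^{M-1}.
$$

The integrands are sublinear, and their Lipschitz constants are integrable by Lemma 4.2. The pair $(t,z)$ is a local minimizer of $J$, so Theorem 4.4 and (4.8) give

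$$
0\le J'(t,z;\tau,h)\le P(\tau,Bh)+\alpha\langle z,h\rangle\qquad\forall\tau\in\mathbb R,\ h\in\mathcal Z_{\rm ad}-z .
$$

The right-hand side is convex and continuous, and it vanishes at the origin. The convex sum and chain rules yield $(0,\bar\lambda)\in\partial P(0,0)$ with $\langle\alpha z+B^*\bar\lambda,z'-z\rangle\ge0$ for all $z'\in\mathcal Z_{\rm ad}$.

We now use Strassen's theorem [24, Th. 1]. On a separable Banach space, a linear functional dominated by an integral of sublinear functionals with integrable Lipschitz constants is the integral of a measurable family of linear functionals dominated by the integrands. Here the integrands are the support functions of the closed convex sets $\{(-\theta,\theta\lambda):\theta\in\Theta,\lambda\in\Lambda\}$ and $\pm\mathcal N$. This gives the selections. The $\tau$-component reads $1-\mathbb E[\vartheta]=0$, and the other component reads $\bar\lambda=\mathbb E[\vartheta\lambda]+\lambda_\Sigma$. ∎

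If the state is unique and nonsingular, then $\lambda_\Sigma=0$ and (4.9) is the unregularized form of the system in [15, Cor. 5.6]. In general, the adjoint variable is a $\mathcal V$-valued measure on $\Xi$ with a singular part on $\Sigma$.

## 5. Adjoint-Based Gradients.

### 5.1. Failure of the Classical System.

Under the hypotheses of Corollary 4.5, almost surely no sample lies on $\Sigma$, and $J_Q$ is differentiable at $(t,z)$. By Lemma 4.2(1) and the strong law of large numbers,

$$
\nabla_zJ_Q(t,z)\to\nabla_zJ(t,z)-B^*\lambda_\Sigma\qquad\text{almost surely}.
$$

Thus the sampled values converge to the right limit by Theorem 3.4, while the sampled gradients are inconsistent whenever $B^*\lambda_\Sigma\neq0$.

To measure the consequences, call $z\in\mathcal Z_{\rm ad}$ *classically stationary* if (4.9) holds with $\lambda_\Sigma$ deleted, for some measurable $\lambda\in\Lambda$ and some measurable $0\le\vartheta\le(1-\beta)^{-1}$. This allows all the weights produced by the smoothing and the dual regularization in [15].

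**Theorem 5.1.** *Let $N:\mathcal V\to\mathcal V^*$ be analytic, proper, onto, and Fredholm of index zero. Suppose that $N(u)=f$ has exactly one solution for $f$ in a nonempty open set $O_1$, and more than one for $f$ in a nonempty open set $O_2$. Let $\mathcal V$ be continuously embedded in a Hilbert space $\mathcal Y$, and fix $\beta$ and the meaning of $\operatorname{ext}$.*

*Then there are $f_*,\psi\in\mathcal V^*$, $\bar u\in\mathcal V$ and $c>0$ such that the problem*

$$
N(u)=f_*+(\xi+z)\psi,\qquad j(u)=\tfrac12\|u-\bar u\|_{\mathcal Y}^2,\qquad\mathcal Z_{\rm ad}=[-1,1],\qquad\Xi=[-2,2]
$$

*satisfies Assumption 2.1 and has the following property. For every $\eta>0$, there are a smooth density $\rho$ and $\alpha>0$ such that $\min\widehat J\le\eta$, while $\widehat J(z)\ge c$ at every classically stationary $z$.*

*Proof.* Choose $f_i\in O_i$ and set $\psi=f_2-f_1$. The map $(u,x)\mapsto N(u)-x\psi$ is smooth and Fredholm of index one. By the Sard–Smale theorem [23], it has a regular value $f\in O_1$ with $f+\psi\in O_2$. Transversality then holds along the whole line $f+\mathbb R\psi$.

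On a compact segment of this line the bifurcation set is finite, and the number of solutions is locally constant outside it. Hence there is a point $f_*$ on the line such that $N(u)=f_*+x\psi$ has one solution for small $x<0$ and more than one for small $x>0$.

Consider the solutions at $x=0$. One with $\Gamma=\mathbb R$ continues to exactly one solution on each side. One whose cone is a half-line continues to exactly two solutions on that side. One with $\Gamma=\{0\}$ does not continue. Consequently there is exactly one solution $u_0$ with $\Gamma(u_0)=\mathbb R$, there is none with $\Gamma=(-\infty,0]$, and some $u_1\neq u_0$ has $\Gamma(u_1)=[0,\infty)$. Put $4c=\frac12\|u_1-u_0\|_{\mathcal Y}^2$.

Write $T(z,\xi)=T_0(\xi+z)$. If $\operatorname{ext}=\max$, take $\bar u=u_0$, so that $T_0(0^-)=0$ and $T_0(0^+)\ge4c$. If $\operatorname{ext}=\min$, take $\bar u=u_1$, so that $T_0(0^+)=0$ and $T_0(0^-)=4c$. We treat the first case; the second is its mirror image.

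The pointwise derivative $T_0'$ is integrable on $[-2,2]$ by Lemma 4.2. Therefore

$$
m(\delta):=\delta+\sup\Big\{\int_I|T_0'|:\ I\subset[-2,2]\text{ an interval of length }2\delta\Big\}\to0\qquad(\delta\downarrow0).
$$

Let $\rho_1$ be a smooth even density supported in $[-1,1]$, and choose

$$
\rho(\xi)=\delta^{-1}\rho_1(\xi/\delta),\qquad\alpha=m(\delta)^{1/2}\delta^{-2}.
$$

Then

$$
\min\widehat J\le\widehat J(-\delta)\le\sup_{[-2\delta,0)}T_0+\tfrac12m(\delta)^{1/2}\to0 .
$$

Now let $z$ be classically stationary. By Lemma 4.2, $B^*\lambda(\xi)=T_0'(\xi+z)$ almost everywhere. Taking $z'=0$ in the variational inequality gives

$$
|z|\le\frac{\mathbb E|T_0'(\xi+z)|}{\alpha(1-\beta)}\le\frac{\|\rho_1\|_\infty}{1-\beta}\,\delta\,m(\delta)^{1/2}.
$$

Thus $z/\delta\to0$ uniformly over all such $z$, and $\Pr[0<\xi+z\le2\delta]\to\frac12$. Hence $\widehat J(z)\ge\mathbb E[T]\ge2c-o(1)$. A sufficiently small $\delta$ completes the proof. ∎

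For $\eta<c$, the optimal controls exist by Theorem 3.3 and satisfy Theorem 4.6, but none of them is classically stationary.

**Remark 5.2.** An example is $N(u)=-u''+u^3-3u$ on $H^1(0,1)$ with Neumann conditions. For a constant force, testing with $u-\int_0^1u$ and using $\pi^2>3$ shows that all solutions are constant. There is one solution for $f=3$ and there are three for $f=0$, all nonsingular. Hence Theorem 5.1 applies.

The same operator shows the role of transversality in Theorem 3.3. Consider the noiseless equation $N(u)=z$ with constant $z\in[-3,0]$, and take $j=\frac12\|u+2\|_{L^2}^2$, $\alpha=1$ and $\operatorname{ext}=\max$. Then $\widehat J\ge9/2$ on $[-2,0]$, whereas $\widehat J>2$ on $[-3,-2)$ and $\widehat J(z)\to2$ as $z\uparrow-2$. No minimizer exists.

### 5.2. An Unbiased Estimator.

Random points miss $\Sigma$, but random lines cross it. Assume the hypotheses of Corollary 4.5. For $\xi\notin\Sigma$, let $i(\xi)$ be the first index maximizing $|\partial_{\xi_i}T|$. For $\xi\in\Sigma$, let it be the first index maximizing $|n_i|$.

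Draw $k$ uniformly from $\{1,\dots,M\}$. Let $\ell$ be the maximal segment in $\Xi$ that is parallel to the $k$th axis and passes through an independent uniform point of $\Xi$. Define

$$
\widehat\lambda=\frac{M|\Xi|}{|\Xi_k|}\Bigg(\int_{\ell\cap\{i=k\}}\rho\,\vartheta\lambda\,\mathrm d\xi_k+\frac1{1-\beta}\sum_{\xi\in\ell\cap\Sigma,\ i(\xi)=k}\frac{\rho\,(F^--F^+)\,\mu}{|n_k|}\Bigg).
$$

**Theorem 5.3.** *Under the hypotheses of Corollary 4.5, $\widehat\lambda$ is essentially bounded in $\mathcal V$, and $\alpha z+B^*\mathbb E[\widehat\lambda]=\nabla_zJ(t,z)$. Hence, at the given $(t,z)$, averaging $Q$ independent copies estimates the gradient with root mean square error $O(Q^{-1/2})$ in $\mathcal Z$.*

*Proof.* The prefactor cancels the probability of $k$ and the density of the projected point. Fubini's theorem for the integral and the area formula for the sum then give $\mathbb E[\widehat\lambda]=\mathbb E[\vartheta\lambda]+\lambda_\Sigma$.

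On $\{i=k\}\setminus\Sigma$, Lemma 4.2 gives $\|\lambda\|\le C(1+\sqrt M|\partial_{\xi_k}T|)$, and the integral of this over $\ell$ is uniformly bounded. In the sum, $|n_k|\ge M^{-1/2}$ and $\|\mu\|\le C$. Its points are isolated in $\ell\cap\Sigma$, so their number is bounded by (D2). ∎

The estimator uses only the solutions along $\ell$ and their adjoint equations. Indeed, $F$ has bounded variation by (D2). Its traces $F^\pm$ on $\Sigma$ are therefore also its one-sided limits along almost every transversal coordinate line [2, Sect. 3.11].

## 6. Optimal Control of the Steady Navier–Stokes Equations.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and connected with smooth boundary. Let $\Omega_c,\Omega_o\subset\Omega$ be measurable, and let $\nu>0$. We consider

$$
-\nu\Delta u+(u\cdot\nabla)u+\nabla\mathsf p=f_0+\sum_{k=1}^M\xi_k\psi_k+\mathbf 1_{\Omega_c}z,\qquad\operatorname{div}u=0,\qquad u|_{\partial\Omega}=0 .\tag{6.1}
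$$

Here $\Xi=[-1,1]^M$, $f_0\in L^2(\Omega)^d$ and $\sum_{k\ge1}\|\psi_k\|_{L^2}<\infty$. The space $\mathcal V$ consists of the solenoidal fields in $H_0^1(\Omega)^d$, with norm $\|\nabla u\|_{L^2}$. We take $\mathcal Z=L^2(\Omega_c)^d$ and $j(u)=\frac12\|u-\bar u\|^2_{L^2(\Omega_o)}$. The total force is bounded in $L^2$, uniformly in $M$, $\xi\in\Xi$ and $z\in\mathcal Z_{\rm ad}$. Let $R$ be a corresponding bound in $\mathcal V^*$.

We use the following unique continuation property. If $u\in\mathcal V\cap L^\infty$, and $\lambda\in\mathcal V$ solves

$$
-\nu\Delta\lambda-(\nabla\lambda+\nabla\lambda^{\mathsf T})u+\nabla\mathsf q=0\tag{6.2}
$$

and vanishes on a nonempty open set, then $\lambda=0$. This is the Carleman inequality of [9, Th. 1] applied to a time-independent solution. Results of this kind originate in [8].

**Theorem 6.1.** *For every $\nu>0$, equation (6.1) satisfies Assumption 2.1 in each of the following cases.*

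1. *The closed span of $(\psi_k)_{k\ge1}$ in $L^2(\Omega)^d$ contains $C_c^\infty(\omega)^d$ for some nonempty open $\omega\subset\Omega$, and $M\ge M_0$. Here $M_0$ is a finite number depending on $\nu$, $\Omega$, $\Omega_c$, $f_0$, $(\psi_k)$ and $\mathcal Z_{\rm ad}$.*
2. *The $\psi_k$ are nonzero multiples of the Stokes eigenfunctions, with eigenvalues $\gamma_1\le\gamma_2\le\cdots$, and $\gamma_{M+1}^{1-d/4}>C_dR/\nu^2$, where $C_d$ depends only on $d$.*

*In these cases Theorems 3.3 and 3.4 hold for every bounded density on $\Xi$, and Theorems 4.4 and 4.6 hold for every continuous density supported in $\Xi$.*

*Proof.* The operator is the sum of the Stokes isomorphism and a completely continuous quadratic map. Solutions exist for every force $f\in\mathcal V^*$ and satisfy $\nu\|u\|_{\mathcal V}\le\|f\|_{\mathcal V^*}$. They lie in $H^2\subset L^\infty$ when $f\in L^2$ [25, Ch. II]. This gives the first two parts of Assumption 2.1. Integration by parts shows that $A_u^*\lambda=0$ is the weak form of (6.2). The condition $A_\xi^*\lambda=0$ means that $(\psi_k,\lambda)_{L^2}=0$ for $k\le M$.

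In the first case, suppose that transversality fails along a sequence $M_i\to\infty$, at states $u_i$ and with unit vectors $\lambda_i\in\mathcal V$. Along a subsequence, the forces converge weakly in $L^2$ and strongly in $\mathcal V^*$. Hence, along a further subsequence, $u_i\to u$ in $\mathcal V$, and $u\in L^\infty$. It follows that $A_u(u)^*\lambda_i\to0$.

The operator $A_u(u)^*$ is a compact perturbation of an isomorphism, so a subsequence of $\lambda_i$ converges to a unit vector $\lambda$ solving (6.2). This limit is orthogonal to every $\psi_k$, and therefore vanishes on $\omega$. This contradicts unique continuation.

In the second case, we use the determining-modes argument of [10]. The orthogonality conditions give $\|\lambda\|_{L^2}^2\le\gamma_{M+1}^{-1}\|\lambda\|_{\mathcal V}^2$. Testing the adjoint equation with $\lambda$ and applying Ladyzhenskaya's inequality, we find

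$$
\nu\|\lambda\|_{\mathcal V}^2=-((\lambda\cdot\nabla)u,\lambda)_{L^2}\le\|u\|_{\mathcal V}\|\lambda\|_{L^4}^2\le C_d\frac R\nu\,\gamma_{M+1}^{-(1-d/4)}\|\lambda\|_{\mathcal V}^2 .
$$

Hence $\lambda=0$. ∎

Steady flows are unique for small forces. Theorem 5.1 therefore applies to the Navier–Stokes operator as soon as a single force admits two nonsingular steady states.

## 7. Conclusions.

For analytic, proper and solvable Fredholm equations, transversal randomness can take the place of uniqueness of the state. The CVaR problem has a solution, sampling approximates its objective at the Monte Carlo rate, and for continuous densities every local minimizer satisfies an explicit optimality system. That system contains a multiplier on the bifurcation set, which accounts for the change in probability that a costly or a favorable equilibrium exists. Sampled adjoint states omit it. In the absence of ties, sampled lines recover it without bias.

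Analyticity and finite-dimensional noise are used in the proofs, and the constants, as well as $M_0$, depend on the Reynolds number. We have not addressed the cost of finding all solutions in a given scenario. The loss also counts stable and unstable equilibria alike. Restricting it to stable equilibria would bring in further surfaces, such as those of Hopf bifurcations, and remains open.
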